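\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\E{{\operatorname{\bf E}}}
\def\tr{\operatorname{tr}}
\def\Z{\mathbb Z}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Universal Steganography up to the Two-Sided Entropy Rate
from One Quantum Sample of an Ergodic Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal stegosystems approaching the entropy rate are known for
sources of covertexts with finite memory. We show that no bound on the
memory and no model of the source are needed if the sender receives her
covertext as a quantum superposition, with the square roots of the
probabilities as amplitudes. For each rational speed $v$ we construct a
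keyless polynomial-time stegosystem that turns one such sample of length
$n$ into an ordinary text carrying $\lfloor vn\rfloor$ uniformly random
secret bits. Decoding is classical and errorless. The total variation
distance between the output and the source tends to zero for every
stationary ergodic finite-alphabet source whose two-sided entropy rate
exceeds $v$. For absolutely regular and for hidden Markov sources this
rate is the Shannon entropy rate. We also give an ergodic source on which
these stegosystems approach the entropy rate, while classical programs of
polynomial length with polynomially many ordinary samples hide only
$O(\log^4n)$ bits. Finally, the two-sided entropy rate is optimal in the
worst case, whatever the Shannon entropy rate, even for stegosystems
holding $2^{o(n/\log^3n)}$ qubits of information about the source.
\end{abstract}

\section{Introduction}

In steganography Alice sends Bob an innocent-looking message, such as a
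text, that secretly carries another message. An observer, Eve, should not
be able to tell it from a genuine one. In Cachin's model \cite{ca}
genuine messages, called covertexts, are generated by a probabilistic
source, and Alice's output must have the same, or nearly the same,
distribution. Alice can draw a covertext from the source, but she usually
does not know its distribution. Eve may know it exactly.

B.~Ryabko and D.~Ryabko constructed perfectly secure stegosystems for
unknown i.i.d.\ sources, and singled out dependent covertexts as the main
open question \cite{rr06}. They then reached the entropy rate for unknown
Markov sources of a given order \cite{rr11}. In \cite{rr09} they asked
whether simple and fast stegosystems exist for arbitrary sources, and
found distributions on words of length $n$ for which a perfectly secure
system of positive speed must have Kolmogorov complexity $2^{\Omega(n)}$.
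Dedi\'c, Itkis, Reyzin and Russell \cite{dirr} proved a related
exponential bound on the number of draws. These results suggest that, once
finite memory is given up, Alice may need an enormous database of
covertexts.

We show that for a very large class of sources this obstacle disappears if
Alice's single draw is \emph{coherent}. This means that instead of a
random word with distribution $P$ she receives the quantum state
$$
\ket P=\sum_x\sqrt{P(x)}\,\ket x ,
$$
also known as a quantum sample \cite{at}. Measuring this state gives an
ordinary draw. What Alice sends is still an ordinary word, and Bob needs
no quantum equipment.

Here is a small example. A covertext consists of three independent bits.
Two are fair and one has an arbitrary bias. Alice knows neither the bias
nor its position. With an ordinary draw, a perfectly secure system cannot
change any bit, since that bit might be a constant of the source. Now put
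\begin{equation}\label{char}
\ket{\hat e}=2^{-N/2}\sum_{u\in\{0,1\}^N}(-1)^{e\cdot u}\ket u,
\qquad e\in\{0,1\}^N,
\end{equation}
with $N=3$. For each of our sources, $\ket P$ is a linear combination of
the vectors $\ket{\hat e}$ with $e\in\{000,100,010,001\}$. Let $\Pi_y$
project on the words of parity $y$. The four vectors
$\sqrt2\,\Pi_y\ket{\hat e}$ are orthonormal, because no two of these $e$
differ by $111$. Hence one unitary operator, depending on $y$ but not on
$P$, takes $\ket P$ to $\sqrt2\,\Pi_y\ket P$. Alice applies it, measures,
and sends the result, and Bob reads the parity. For a fair secret bit $y$
the transmitted word has exactly the distribution $P$.

Thus a discrepancy between the source and a simple model of it can be
treated as an error to be corrected by a code. It then costs speed rather
than security. Our main result, Theorem~\ref{th:main}, carries this out
for an unknown stationary ergodic source $(X_i)$. Every speed below
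$$
h^-=\lim_{m\to\infty}\frac1m
H\bigl(X_1^m\mid X_{-\infty}^0,X_{m+1}^\infty\bigr)
$$
is attained by a universal polynomial-time stegosystem, and the total
variation distance between the \emph{whole} output and the source tends to
zero. For every absolutely regular source, however slowly it mixes, $h^-$
equals the Shannon entropy rate $h$, which is the limit even when the
source is known.

Two lower bounds complete the picture. Theorem~\ref{th:cl} gives a
stationary ergodic binary source with $h^-=h$ close to $1$ on which
positive speed requires $2^{\Omega(n/\log^3n)}$ classical bits of program
and draws. One coherent draw of $n$ qubits therefore replaces a nearly
exponential database. The exponent is slightly smaller than that of
\cite{rr09}, but the bound holds for a single ergodic source and allows
keys, imperfect security and decoding errors. Theorem~\ref{th:q} shows
that for all prescribed values $h^-<h$ there is a source on which no speed
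above $h^-$ is possible with $2^{o(n/\log^3n)}$ qubits of information
about the source.

Three restrictions should be kept in mind. A coherent draw is a stronger
resource than an ordinary one, and cannot in general be prepared from it.
Our security is asymptotic rather than perfect, with no convergence rate
claimed uniformly over sources. And $h^-$ is optimal in the worst-case
sense just described; a system designed for one particular source may do
better.

Several ingredients come from earlier work. Correction of phase errors is
the basis of the security proof of Shor and Preskill \cite{sp}. Its use for
imposing linear constraints on a sample goes back to Regev \cite{re}, and
appears in the algorithms of Yamakawa and Zhandry \cite{yz} and of Jordan
et al.\ \cite{dqi}. The results closest to ours are the separations of
quantum from classical advice derived from \cite{yz} in
\cite{liu,llpy,bhv}. They use products of superpositions over dense random
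sets. Embedding successively in interleaved sublattices, at a rate given
by a two-sided conditional entropy, was proposed for known Gibbs
distributions by Filler and Fridrich \cite{ff}. Earlier quantum
steganography \cite{sb,tb} concerns hiding information in quantum
channels. The new point here is that the coherent draw of an arbitrary
ergodic process, which may be far from every product state, has few phase
errors on each sublattice, and that the sublattices can be corrected one
after another without disturbing each other.

\section{Preliminaries}

Logarithms are binary. A source $\mu$ is a stationary process
$(X_i)_{i\in\Z}$ over a finite alphabet $A$. We write $\mu_n$ for the law
of $X_1^n=(X_1,\dots,X_n)$, and $h(\mu)$ for the entropy rate. The
\emph{$r$-context} of an interval consists of the $r$ letters on its left
and the $r$ letters on its right.

\begin{definition}[two-sided entropy rate]
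Let $H_{m,r}$ be the conditional entropy of $X_1^m$ given its $r$-context,
and let $H_m$ be its conditional entropy given all the other letters. Put
$h^-(\mu)=\lim_m H_m/m$.
\end{definition}

By martingale convergence, $H_{m,r}\downarrow H_m$ as $r\to\infty$. The
chain rule gives $H_{m+m'}\ge H_m+H_{m'}$, so the limit exists, equals
$\sup_mH_m/m$, and is at most $h(\mu)$. The quantity $H_1$ is the erasure
entropy of Verd\'u and Weissman \cite{vw}.

\begin{definition}[stegosystem]
A stegosystem with parameters $(n,t,q)$ consists of an encoder and a
decoder that do not depend on the source. They may share a random key, and
a \emph{resource} of $q\ge1$ qubits is divided between them. The state of
the resource may depend on the source in any way, but not on the key or on
the secret text. The encoder receives a secret text $y$, uniformly
distributed on $\{0,1\}^t$ and independent of the key, and outputs a word
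$x\in A^n$. The decoder receives $x$ and outputs a guess of $y$.
\end{definition}

A resource is \emph{classical} if its state is diagonal, that is, if it is
a random binary string. A program of length $K$ together with $M$ ordinary
draws is a classical resource of size $O(K+nM)$. A coherent draw
$\ket{\mu_n}$ is a resource of size $O(n)$. The secret text is assumed
uniform, as in \cite{rr09}, because it can be encrypted beforehand.

\begin{definition}[leak and speed]
The \emph{leak} is the total variation distance between the law of $x$ and
$\mu_n$. The \emph{speed} of transmission is $t/n$.
\end{definition}

Perfect security means zero leak. We shall use the standard inequalities
\begin{equation}\label{hel}
\|\ket P-\ket Q\|^2\le\|P-Q\|_1,\qquad
\|\ket P-\ket Q\|^2\le \mathrm{KL}(P\|Q),
\end{equation}
and the fact that measuring two unit vectors at distance $\delta$ gives
laws within $\delta$ in total variation.

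We also need the following property of concatenated codes \cite{fo}. For
every rational $\rho\in(1/2,1)$ one can compute a rational
$\gamma(\rho)>0$ and an integer $N(\rho)$ such that, for $N\ge N(\rho)$,
there is a binary linear code of length $N$ and dimension at least
$\rho N$ that corrects any $\gamma(\rho)N$ errors. It can be constructed
and decoded in time $N^{O(1)}$, with an absolute exponent. (One takes a
Reed--Solomon outer code and a greedily constructed inner code of
logarithmic length.)

\section{Main results}

\begin{theorem}\label{th:main}
For every finite alphabet $A$ and rational $v\in(0,\log|A|)$ there is a
stegosystem, defined for all sufficiently large $n$, which transmits
$t=\lfloor vn\rfloor$ bits and has the following properties.
\begin{enumerate}
\item It has no key, and its only resource is one coherent draw
$\ket{\mu_n}$ held by Alice. The encoder runs in quantum polynomial time.
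The decoder is a deterministic classical polynomial-time algorithm and is
always correct.
\item For every stationary ergodic source $\mu$ with $h^-(\mu)>v$, the
leak tends to $0$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first approximate the conditional law of a block, given everything
else, by a finite table, which we call a plan. The blocks are then
coloured so that blocks of one colour are far apart. A law of large
numbers shows that few blocks of each colour disagree with the plan. A
code corrects these disagreements, one colour at a time. Finally, Alice
and Bob learn a plan from a short prefix of the covertext.

Fix an ergodic $\mu$ with $h^-(\mu)>v$, and write $\psi=\ket{\mu_n}$.

\medskip\noindent\emph{Step 1: plans.}
Fix $m$ and $r$. Let $S$ be the $r$-context of $X_1^m$, and let $P_s$ be
the law of $X_1^m$ given $S=s$ (arbitrary if $s$ has probability zero).
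For a family $Q=(Q_s)_{s\in A^{2r}}$ of distributions on $A^m$, put
$$
\Delta(Q)=\sqrt{H_{m,r}-H_m}+\sqrt{\E\,\|\ket{P_S}-\ket{Q_S}\|^2}.
$$
Let $W$ be an interval of length $m$ that lies in $[1,n]$ together with
its $r$-context. Define the projector
$$
D_W=\sum_s\proj s\otimes\proj{Q_s},
$$
whose first factor acts on the context and whose second acts on $W$. Then
\begin{equation}\label{local}
\|(I-D_W)\psi\|\le\Delta(Q).
\end{equation}
Indeed, write $\psi=\sum_z\sqrt{\mu(z)}\,\ket z\ket{P^z}$, where $z$ runs
over the values of the letters in $[1,n]\setminus W$ and $P^z$ is the
conditional law on $W$. Let $s(z)$ be the context contained in $z$. The
operator $I-D_W$ annihilates the vector obtained by replacing each $P^z$
with $Q_{s(z)}$. Make this replacement through $P_{s(z)}$, and use
(\ref{hel}) together with
$$
\sum_z\mu(z)\,\mathrm{KL}(P^z\|P_{s(z)})
=H_{m,r}-H(X_W\mid X_{[1,n]\setminus W})\le H_{m,r}-H_m .
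$$
This gives (\ref{local}).

A \emph{plan} consists of positive integers $m,r,b$, a rational
$\rho\in(1/2,1)$, a map $f:A^m\to\{0,1\}^b$, and a family $Q$ with
rational probabilities such that $f$ is uniformly distributed under every
$Q_s$. Its \emph{rate} is $\rho b/m$. It is \emph{good} for $\mu$ if
$\Delta(Q)^2<\gamma(\rho)$.

\medskip\noindent\emph{Step 2: there is a plan of rate greater than $v$
with $\Delta(Q)^2<\gamma(\rho)/2$.}
Choose $\rho$ and $v<v'<v''<h^-(\mu)$ with $\rho v'>v$. Put
$\imath_m=-\log\mu(X_1^m\mid X_{-\infty}^0,X_{m+1}^\infty)$. We claim that
\begin{equation}\label{aep}
\Pr(\imath_m<v''m)\to0\qquad(m\to\infty).
\end{equation}
Take $\epsilon>0$ such that $H_k/k>v''+2\epsilon$ for all large $k$, and
fix such a $k$. For $0\le i\le m-k$ let
$$
J_i=-\log\mu(X_{i+1}^{i+k}\mid X_{-\infty}^i,X_{i+k+1}^\infty),\qquad
J_i'=-\log\mu(X_{i+1}^{i+k}\mid X_{-\infty}^i,X_{m+1}^\infty).
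$$
Conditioning on the letters outside $[i+1,i+k]$ gives
$\E\,2^{J_i-J_i'}\le1$. Hence
$\E(J_i-J_i')^+\le\E\log(1+2^{J_i-J'_i})\le1$. By the chain rule,
$\imath_m$ is at least the sum of the $J_i'$ over any one residue class
modulo $k$. Averaging over the classes, we get
$$
\imath_m\ge\frac1k\sum_iJ_i-\frac1k\sum_i(J_i-J_i')^+ .
$$
The first term, divided by $m$, tends to $H_k/k$ by the ergodic theorem.
The second exceeds $\epsilon m$ with probability at most $1/(\epsilon k)$.
As $k$ can be arbitrarily large, (\ref{aep}) follows.

Let $b=\lceil v'm\rceil$, let $U$ be uniform on $\{0,1\}^b$, and let $f$
be a uniformly random map. Suppose that a law $P$ gives total mass $\tau$
to its atoms heavier than $2^{-v''m}$. The usual second moment estimate
for the remaining atoms gives
$$
\E_f\|f(P)-U\|_1\le2\tau+2^{(b-v''m)/2}.
$$
Apply this to the law of $X_1^m$ given all other letters. By (\ref{aep}),
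for any $\delta>0$ and large $m$ there is an $f$ for which the average of
this distance is below $\delta$. We may take $f$ surjective, since a
random $f$ is surjective with probability tending to one. By convexity,
$\E\|f(P_S)-U\|_1<\delta$ for every $r$.

Define $Q_s$ by giving each fibre of $f$ the mass $2^{-b}$, distributed in
proportion to $P_s$ (arbitrarily if $P_s$ vanishes on the fibre). Then
$\|P_s-Q_s\|_1=\|f(P_s)-U\|_1$, so the second term of $\Delta(Q)$ is below
$\sqrt\delta$. The same is true of the first term if $r$ is large. It
remains to take $\delta$ small and to approximate $Q_s$ by rational
probabilities within each fibre.

\medskip\noindent\emph{Step 3: few blocks of each colour disagree with the
plan.}
In Steps 3--5 we fix a good plan of rate greater than $v$, and write
$\gamma=\gamma(\rho)$. Put
$$
C=\lceil2r/m\rceil+1,\quad p=Cm,\quad n_0=\lfloor\sqrt n\rfloor,\quad
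\ell=\lfloor(n-n_0-2r-p)/p^2\rfloor .
$$
For $1\le c\le C$, the \emph{blocks of colour $c$} are the intervals of
length $m$ whose starting points form the set
$$
I_c=\{\,n_0+r+1+(c-1)m+a(\ell p+1)+jp:\ 0\le a<p,\ 0\le j<\ell\,\}.
$$
All blocks are disjoint, and they lie in $[n_0+1,n]$ together with their
contexts. Blocks of one colour remain disjoint when their contexts are
added. Each colour has $L=p\ell$ blocks, and $CLm=n-o(n)$.

Let $T$ be the shift. For every bounded measurable $g$,
\begin{equation}\label{erg}
\frac1L\sum_{i\in I_c}g\circ T^i\to\E g\quad\text{in }L^2(\mu).
\end{equation}
Indeed, $\ell^{-1}\sum_{j<\ell}g\circ T^{jp}$ converges in $L^2$ to a
$T^p$-invariant function $\bar g$. The $p$ progressions that make up $I_c$
represent all residues modulo $p$. So the average in (\ref{erg}) tends to
$p^{-1}\sum_{a<p}\bar g\circ T^a$, which is $T$-invariant and hence equals
$\E g$.

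For the block $W$ starting at $i\in I_c$, put $O_i=I-D_W$. These
projectors commute. Let $\Gamma_c$ be the spectral projector of
$\bar O=L^{-1}\sum_{i\in I_c}O_i$ corresponding to $[0,\gamma]$. We claim
that
\begin{equation}\label{few}
\|(I-\Gamma_c)\psi\|\to0 .
\end{equation}
By (\ref{local}), $\langle\psi,\bar O\psi\rangle\le\Delta(Q)^2<\gamma$.
By Chebyshev's inequality it is enough to show that the variance of
$\bar O$ in the state $\psi$ tends to zero.

The operator $O_i$ acts on an interval of length $w=m+2r$. Fix $k$, and
let $F_i$ be the projector of Step~1 for this longer interval, built from
its \emph{true} conditional laws given its $k$-context. When this context
lies in $[1,n]$, inequality (\ref{local}) gives
$$
\|(I-F_i)\psi\|\le\eta:=\sqrt{H_{w,k}-H_w}.
$$
For each value of the context, $F_i$ has rank one on the interval.
Therefore $F_iO_iF_i=g_iF_i$, where $g_i=g\circ T^i$ is a function of the
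$k$-context with values in $[0,1]$, and $g$ does not depend on $n$.

For all but $O(L)$ pairs $i,j\in I_c$, the two intervals with their
$k$-contexts are disjoint and lie in $[1,n]$. For such a pair,
$\|\psi-F_iF_j\psi\|\le2\eta$ and
$F_iF_jO_iO_jF_iF_j=g_ig_jF_iF_j$. It follows that
$$
|\langle\psi,O_iO_j\psi\rangle-\E(g_ig_j)|\le6\eta,\qquad
|\langle\psi,O_i\psi\rangle-\E g|\le3\eta .
$$
Together with (\ref{erg}), this bounds the upper limit of the variance by
$12\eta$. Letting $k\to\infty$ proves (\ref{few}).

\medskip\noindent\emph{Step 4: embedding in one colour.}
Let $N=bL$, and let $G$ be the $\kappa\times N$ generator matrix of a code
with $\kappa\ge\rho N$ that corrects $\gamma N$ errors. Let
$u_c(x)\in\{0,1\}^N$ list the values of $f$ on the blocks of colour $c$.
For $y\in\{0,1\}^\kappa$, let $\Pi_{c,y}$ project on the words $x$ with
$Gu_c(x)=y$. We construct an efficiently implementable unitary $V_{c,y}$
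such that
\begin{equation}\label{emb}
V_{c,y}\,\xi=2^{\kappa/2}\,\Pi_{c,y}\,\xi
\quad\text{whenever }\Gamma_c\xi=\xi .
\end{equation}
On both sides, auxiliary registers in the zero state are omitted.

Attach a register $u$ of $b$ qubits to each block of colour $c$. Add to it
the value of $f$ on the block. Then, controlled on the context $s$ and on
$u$, apply to the block a unitary that takes $\ket{Q_s(\cdot\mid f=u)}$ to
a fixed basis vector $\ket{a_0}$. On one block this acts as
$$
\ket s\ket{Q_s}\ket0\ \longmapsto\
\ket s\ket{a_0}\otimes2^{-b/2}\sum_u\ket u .
$$
Let $R$ be the product of these operations over the blocks of colour $c$.

The range of $\Gamma_c$ is spanned by joint eigenvectors of the $O_i$ in
which at most $\gamma L$ blocks have $O_i=1$. Hence, if
$\Gamma_c\xi=\xi$, then $R\xi$ is a sum of vectors
$\xi_e\otimes\ket{\hat e}$, where $\ket{\hat e}$ is the state (\ref{char})
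of the $N$ attached qubits and $e$ has weight at most $\gamma N$. Also
$R\,\Pi_{c,y}\xi=\Pi'_yR\xi$, where $\Pi'_y$ projects the attached qubits
on $\{u:Gu=y\}$. So we can take $V_{c,y}=R^{-1}B_yR$, provided that the
unitary $B_y$ satisfies
$B_y\ket{\hat e}=2^{\kappa/2}\Pi_y'\ket{\hat e}$ for all these $e$.

Complete $G$ to an invertible matrix by adding rows $G'$, and write
$e=G^\top\alpha+G'^\top\alpha'$. The change of variables
$u\mapsto(Gu,G'u)$ takes $\ket{\hat e}$ to
$\ket{\hat\alpha}\ket{\hat\alpha'}$. The word $G'^\top\alpha'$ differs
from the codeword $G^\top\alpha$ by $e$, so the decoding algorithm computes
$\alpha$ from $\alpha'$. Using it reversibly, between Hadamard transforms,
we perform
$$
\ket{\hat\alpha}\ket{\hat\alpha'}\mapsto\ket\alpha\ket{\alpha'}
\mapsto\ket0\ket{\alpha'}\mapsto(-1)^{\alpha\cdot y}\ket y\ket{\alpha'}
\mapsto(-1)^{\alpha\cdot y}\ket y\ket{\hat\alpha'} .
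$$
The result equals
$2^{\kappa/2}(\proj y\otimes I)\ket{\hat\alpha}\ket{\hat\alpha'}$. Undoing
the change of variables gives $B_y$, and (\ref{emb}) is proved.

\medskip\noindent\emph{Step 5: embedding in all colours.}
For large $n$ we have $C\kappa\ge t$. Alice pads her secret text with
random bits to get $y=(y_1,\dots,y_C)$ with $y_c\in\{0,1\}^\kappa$. She
applies $V_{1,y_1},\dots,V_{C,y_C}$ in turn to $\psi$, and measures the
$n$ letters. Bob computes $(Gu_c(x))_{c\le C}$ and keeps the first $t$
bits.

For vectors depending on $y$, use the norm
$\|\xi\|_*=(\E_y\|\xi\|^2)^{1/2}$. Put $\psi_0=\psi$ and
$\psi_c=2^{\kappa/2}\Pi_{c,y_c}\psi_{c-1}$. Since the $\Pi_{c,y_c}$ are
orthogonal projectors summing to $I$, multiplication by
$2^{\kappa/2}\Pi_{c,y_c}$ preserves the norm $\|\cdot\|_*$ of any vector
that does not depend on $y_c$.

For $c'\ne c$, the projector $\Pi_{c',y_{c'}}$ is a function of the
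letters of colour $c'$ alone, and $\Gamma_c$ uses those letters only as
controls. Hence these two operators commute, and
$$
\|(I-\Gamma_c)\psi_{c-1}\|_*=\|(I-\Gamma_c)\psi\| .
$$
This is why the earlier colours do not spoil the later ones. By
(\ref{emb}),
$$
V_{c,y_c}\psi_{c-1}-\psi_c
=(V_{c,y_c}-2^{\kappa/2}\Pi_{c,y_c})(I-\Gamma_c)\psi_{c-1}.
$$
As $C$ is fixed, the triangle inequality and (\ref{few}) give
$$
\|V_{C,y_C}\cdots V_{1,y_1}\psi-\psi_C\|_*
\le2\sum_{c=1}^C\|(I-\Gamma_c)\psi\|\to0 .
$$
Now observe that
$$
2^{-C\kappa/2}\sum_y\ket y\otimes\psi_C
=\sum_x\sqrt{\mu_n(x)}\;\ket{(Gu_c(x))_{c\le C}}\otimes\ket x .
$$
Thus the joint law of $y$ and Alice's word is within $o(1)$, in total
variation, of a law under which $x$ has distribution $\mu_n$ and decodes
to $y$.

If the measured word does not decode to $y$, Alice overwrites its blocks
with any values that do. She can, since $G$ has full rank and $f$ is
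surjective. This happens with probability $o(1)$. Decoding is now always
correct, and the leak tends to zero. The first $n_0$ letters have not been
acted on.

\medskip\noindent\emph{Step 6: learning the plan.}
We show that $\Delta(Q)$ can be estimated from $X_1^{n_0}$, consistently
in probability, for each fixed plan. Apart from $H_m$, it depends only on
the law of $m+2r$ consecutive letters, and does so continuously. This law
is estimated by empirical frequencies. For $H_m$ we use the following
estimator (see \cite{yv} for related ones).

Let $k=\lfloor\log\log n_0\rfloor$. Consider the $n'=n_0-m-2k+1$ windows
of length $m+2k$ in the prefix. Let $a_i\in A^m$ be the middle of window
$i$, and $s_i$ its $k$-context. Let $\#(s,a)$ and $\#(s)$ be the
corresponding counts, and put
$$
\hat H=-\frac1{n'}\sum_i\log\frac{\#(s_i,a_i)}{\#(s_i)} .
$$
Truncating the contexts to a fixed radius $k_0$ can only increase this
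empirical conditional entropy, and the truncated version tends to
$H_{m,k_0}$ in probability. Since $k_0$ is arbitrary and $\hat H$ is
bounded, $\E(\hat H-H_m)^+\to0$.

In the other direction, at most $K=2m+2k$ windows meet the middle of
window $i$. Let $\#_i$ denote counts over the remaining windows. Then
$$
P_i(a)=\frac{\#_i(s_i,a)+K}{\#_i(s_i)+K|A|^m}
$$
is a probability distribution determined by the letters outside this
middle. Hence $\E(-\log P_i(a_i))\ge H_m$. Moreover,
$P_i(a_i)\ge\#(s_i,a_i)/(\#(s_i)+K|A|^m)$. Averaging over $i$, we get
$$
H_m\le\E\hat H+\frac1{n'}\E\sum_{s:\#(s)>0}\#(s)
\log\Bigl(1+\frac{K|A|^m}{\#(s)}\Bigr)
\le\E\hat H+\frac{2K|A|^{m+2k}}{n'} .
$$
The last term tends to zero, so $\E|\hat H-H_m|\to0$. Substituting the
estimates in the definition of $\Delta$, with a positive part under the
first root, gives a consistent estimate $\hat\Delta$. Both parties compute
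it to precision $1/n$ by the same algorithm.

Enumerate the plans of rate greater than $v$ by the length of their
descriptions, with all tables written out. Call a plan \emph{available} if
its description has at most $\log\log n$ bits, $N\ge N(\rho)$ and
$C\kappa\ge t$. Each plan is available for all large $n$. Alice measures
the first $n_0$ letters, chooses the first available plan with
$\hat\Delta^2<\gamma(\rho)/2$, and proceeds as in Step~5. If there is no
such plan, she writes the secret text openly after the prefix. Bob sees
the same prefix and makes the same choice.

Let $\mathcal F$ be the finite set of good plans that come no later than
the plan of Step~2. By consistency, the chosen plan belongs to
$\mathcal F$ with probability tending to one. The encoder of a fixed plan
does not act on the prefix, so it makes no difference whether the prefix
is measured first or last. Therefore the leak is at most the probability
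that no plan from $\mathcal F$ is chosen, plus the sum of the leaks of the
encoders with fixed plans from $\mathcal F$. This tends to zero.

Finally, the operators $R$ contain $O(n)$ block unitaries in total, each
on a space of dimension $(\log\log n)^{O(1)}$. Implementing each of them
to accuracy $n^{-2}$ takes polynomial time and adds $O(1/n)$ to the leak.
All other operations are Hadamard transforms, sign changes and
polynomial-time classical computations.
\end{proof}

A source is \emph{absolutely regular}, or $\beta$-mixing, if the total
variation distance $\beta(k)$ between the joint law of
$(X_{-\infty}^0,X_{k+1}^\infty)$ and the product of its marginals tends to
zero. Such sources are ergodic.

\begin{corollary}
The leak of the stegosystem of Theorem~\ref{th:main} tends to zero for
every absolutely regular source, and every stationary ergodic finite-state
hidden Markov source, whose Shannon entropy rate exceeds $v$.
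\end{corollary}

\begin{proof}
We show that $h^-=h$ in both cases. In the first, let $Y=X_{k+1}^{m-k}$
and $Y'=(X_{-\infty}^0,X_{m+1}^\infty)$. Three applications of the
definition show that the law of $(Y,Y')$ is within $3\beta(k)$ of the
product of its marginals. The continuity bound for entropy gives
$$
H_m\ge H(Y\mid Y')\ge H(Y)-3\beta(k)\,m\log|A|-1 .
$$
Divide by $m$, and let first $m$ and then $k$ tend to infinity. In the
second case, $X_1^m$ is independent of the other letters given the hidden
states at times $0$ and $m+1$. Hence $H_m\ge H(X_1^m)-O(1)$.
\end{proof}

We turn to the lower bounds. In the next two theorems, one encoder and one
decoder are fixed arbitrarily for each alphabet and each triple $(n,t,q)$,
before the source is chosen. Their running time is unrestricted. They may,
for instance, be universal computers that execute programs stored in the
resource. The bounds thus apply to the Kolmogorov complexity of
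stegosystems designed for the particular source.

\begin{theorem}\label{th:cl}
For every $\epsilon>0$ there are a binary stationary ergodic source with
$h^-=h>1-\epsilon$ and a constant $c$ such that the following holds for
all large $n$. If some classical resource of $q$ bits makes both the leak
and the probability of a decoding error at most $1/4$, then
$$
t\le c\,\log^3n\,\log(qn).
$$
\end{theorem}

\begin{theorem}\label{th:q}
For all reals $0\le a<a'$ there are a stationary ergodic source over a
finite alphabet with $h^-=a$ and $h=a'$, and a constant $c$, such that the
following holds for all large $n$. If some resource of $q$ qubits makes
both the leak and the probability of a decoding error at most $1/4$, then
$$
t\le an+n^{2/3}+c\,\log^3n\,\log(qn).
$$
If $a=0$ and $a'<1$, the source can be taken binary and the term $n^{2/3}$
omitted.
\end{theorem}

Both sources are obtained by inserting check letters at all scales into an
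i.i.d.\ sequence, in the spirit of the bilaterally deterministic processes
of Ornstein and Weiss \cite{ow}. Following the idea of \cite{rr09}, the
checks are read from an incompressible table.

Fix $j_0\ge2$ and a law $P_0$ on an alphabet $A\supseteq\{0,1\}$. An
\emph{entry of level} $j\ge j_0$ is a word of length $2^{j+1}-2$ over $A$.
A \emph{table} $\phi$ assigns a bit to each entry. Let the \emph{phase}
$\theta$ be a uniformly random $2$-adic integer. The level of a position
$i\in\Z$ is the largest $j$ such that $2^j$ divides $i+\theta$; it is
almost surely finite. The \emph{node} with centre $i$ is the interval
$[i-2^j+1,i+2^j-1]$. If $j\ge1$, deleting the centre leaves two nodes of
level $j-1$, its children. Letters at positions of level less than $j_0$
are called \emph{free}, and are drawn independently from $P_0$. The other
letters are defined by induction on the level: the word in the node, with
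its centre deleted, is an entry $z$, and the centre is set to $\phi(z)$.

Call the resulting source $\mu^\phi$. It is a factor of the product of the
ergodic rotation $\theta\mapsto\theta+1$ and an i.i.d.\ process, so it is
stationary and ergodic.

Put $D=\lfloor\log n\rfloor+1$. The nodes contained in $[1,n]$ have level
less than $D$ and are determined by $\theta\bmod2^D$. Call a position of
$[1,n]$ \emph{loose} if its node is not contained in $[1,n]$. There are at
most two loose positions of each level below $D$, and at most one other.
The nonempty intervals into which they cut $[1,n]$ are the maximal nodes
in $[1,n]$, so there are at most $2D+2\le4D$ of these. The word $X_1^n$ is
determined by $\theta\bmod2^D$, the free letters and the loose letters.
Conversely, given the phase, it determines its free letters. Hence
\begin{equation}\label{ent}
h(\mu^\phi)=(1-2^{-j_0})H(P_0).
\end{equation}

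We choose the bits of the table independently. In a \emph{sparse} table an
entry of level $j$ receives $1$ with probability $j^{-2}$. In a
\emph{fair} table it does so with probability $1/2$.

\begin{lemma}\label{lem}
There is a constant $c=c(j_0,|A|)$ with the following property. Let
$n\ge2$ and $\Lambda\ge1$, and let $E_{x,y}$, for $x\in A^n$ and
$y\in\{0,1\}^t$, be positive semidefinite operators on $q$ qubits with
\begin{equation}\label{sub}
\sum_xE_{x,y}\le I\ \text{ for all }y,\qquad
\sum_yE_{x,y}\le\Lambda I\ \text{ for all }x.
\end{equation}
Suppose that $t>\log\Lambda+c\log^3n\log(qn)$. Then, with probability at
least $1-2^{-q-n}$ over a fair table, every state $\sigma$ satisfies
\begin{equation}\label{succ}
2^{-t}\sum_{x:\ \mu_n^\phi(x)>0}\ \sum_y\tr(E_{x,y}\sigma)<1/4 .
\end{equation}
The same holds for a sparse table and all diagonal states $\sigma$.
\end{lemma}

\begin{proof}
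We bound a high moment of the probability of success, as in
\cite{cglq,liu}. In the quantum case we use the Fourier view of a random
table from \cite{zh}. The point is that a set of known entries permits few
words to be built without guessing many new ones.

Fix the phase modulo $2^D$. Let $Z(x)$ be the set of entries that $x$
shows in the nodes of level at least $j_0$ contained in $[1,n]$. Let
$G_x(\phi)$ be the indicator that all their centres agree with $\phi$. Put
$$
W(\phi)=2^{-t}\sum_{x,y}G_x(\phi)E_{x,y},\qquad
k=q+n,\quad d=kn,\quad \nu_0=10D^3,\quad \delta=2^{-D-6}.
$$

Given $x$ and a set $T$ of entries, traverse the maximal nodes from left
to right, depth first. Do not descend from a node if its level is less
than $j_0$, if its entry belongs to $T$, or if its entry has been met
earlier in the traversal. Otherwise \emph{open} the node and visit its
children. Let $\nu(x,T)$ be the number of opened nodes. It depends on $T$
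only through $T\cap Z(x)$.

Suppose that $|T|\le d$ and $\nu(x,T)<\nu_0$. Then at most $4D+2\nu_0$
nodes are visited. The word $x$ is determined by its loose letters and a
record for each visited node. For a node of level less than $j_0$, record
its word. For any other node, record its centre together with an element
of $T$, a pointer to an earlier node, or the mark ``opened''. The number
of such words is therefore at most some $M$, independent of $T$, with
$$
\log M=O(\nu_0\log(d+n))=O(\log^3n\log(qn)).
$$
We choose $c$ so that $\Lambda M2^{-t}\le\delta$.

\medskip\noindent\emph{Sparse table.}
For a basis state $w$ of the resource, write
$$
\langle w|W(\phi)|w\rangle=\sum_xp(x)G_x(\phi).
$$
By (\ref{sub}), $\sum_xp(x)\le1$ and $p(x)\le\Lambda2^{-t}$. Expand the
$k$-th power as a sum over $x^1,\dots,x^k$. Fix $x^1,\dots,x^{k-1}$ and
condition on the values of $\phi$ on $T=\bigcup_{i<k}Z(x^i)$. If
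$\nu(x^k,T)\ge\nu_0$, then $Z(x^k)$ has at least $\nu_0$ elements outside
$T$. The conditional mean of $G_{x^k}$ is then at most
$(1-D^{-2})^{\nu_0}\le\delta$. The other words $x^k$ have total weight at
most $\Lambda M2^{-t}\le\delta$. Repeating this argument for the remaining
factors, we obtain
\begin{equation}\label{m1}
\E\sum_w\langle w|W(\phi)|w\rangle^k\le2^q(2\delta)^k .
\end{equation}

\medskip\noindent\emph{Fair table.}
First let $T$ contain each entry independently with probability $1/2$. An
entry met for the first time is opened according to a fresh fair coin, and
other entries are never opened. So $\nu(x,T)$ is stochastically dominated
by the number of nodes opened when each visited node has its own coin. For
one binary tree with $i$ levels, call this number $Y_i$. With
$\lambda=D^{-2}$, we have $Y_0=0$ and
$$
\E e^{\lambda Y_i}=\tfrac12+\tfrac12e^\lambda(\E e^{\lambda Y_{i-1}})^2 .
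$$
The inequality $(1+e^z)/2\le e^{z/2+z^2/8}$, with $z=\lambda(2i-1)$, gives
by induction $\E e^{\lambda Y_i}\le e^{\lambda i}$ for $i\le D$. There are
at most $4D$ trees, so
\begin{equation}\label{branch}
\Pr\nolimits_T(\nu(x,T)\ge\nu_0)\le e^{4-10D}\le\delta .
\end{equation}

Now consider the space $L^2$ of functions of the table, restricted to
levels less than $D$. It has the orthonormal basis
$\chi_T(\phi)=\prod_{z\in T}(-1)^{\phi(z)}$. Let $R_x$ project on the span
of the $\chi_T$ with $\nu(x,T)\ge\nu_0$. Both $R_x$ and multiplication by
$G_x$ act only on the tensor factors indexed by $Z(x)$. On these factors
$G_x$ is either zero or the projector on one unit vector, all of whose
Fourier coefficients have the same modulus. Hence (\ref{branch}) gives
$\|G_xR_x\|^2\le\delta$.

Regard $W$ as a positive operator on $L^2\otimes\mathbb C^{2^q}$. Let
$\xi=\sum_{|T|\le d}\chi_T\otimes\xi_T$ be a unit vector. Splitting $G_x$
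as $G_xR_x+G_x(I-R_x)$ and using (\ref{sub}), we get
\begin{align*}
\langle\xi,W\xi\rangle
&=2^{-t}\sum_{x,y}\|(G_x\otimes E_{x,y}^{1/2})\xi\|^2\\
&\le2\delta\,2^{-t}\sum_{x,y}\langle\xi,(I\otimes E_{x,y})\xi\rangle
+2\Lambda2^{-t}\sum_x\|((I-R_x)\otimes I)\xi\|^2\\
&\le2\delta+2\Lambda2^{-t}M\le4\delta .
\end{align*}
In the last line we used that each $T$ has $\nu(x,T)<\nu_0$ for at most
$M$ words $x$. One application of $W$ increases $|T|$ by at most $n$. So
$k$ applications to $\chi_\varnothing\otimes w$ never leave the subspace
$|T|\le d$, and the compression of $W$ to this subspace has norm at most
$4\delta$. Therefore
\begin{equation}\label{m2}
\E\tr W(\phi)^k
=\sum_w\langle\chi_\varnothing\otimes w,W^k(\chi_\varnothing\otimes w)\rangle
\le2^q(4\delta)^k .
\end{equation}

\medskip
By Markov's inequality and (\ref{m1}) or (\ref{m2}), the probability that
$\tr(W(\phi)\sigma)\ge16\delta=2^{-D-2}$ for some permitted $\sigma$ is at
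most $2^q4^{-k}$. Summing over the $2^D\le2^n$ phases gives at most
$2^{-q-n}$. Every word in the support of $\mu_n^\phi$ has $G_x=1$ for some
phase, so (\ref{succ}) holds outside this event.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:cl} and \ref{th:q}]
For a given key, let $A_{x|y}$ and $B_{y|x}$ be the measurement operators
of the encoder and of the decoder on their parts of the resource. Let
$E_{x,y}$ be the average of $A_{x|y}\otimes B_{y|x}$ over the key. Then
(\ref{sub}) holds with $\Lambda=1$. The left side of (\ref{succ}) is the
probability that the transmitted word is in the support of the source and
is decoded correctly. If the leak and the error probability are at most
$1/4$, it is at least $1/2$. Correct decoding with this probability forces
$t=O(n)$. The exceptional probabilities in Lemma~\ref{lem} are thus
summable over the relevant triples $(n,t,q)$. By the Borel--Cantelli
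lemma, the bound $t\le c\log^3n\log(qn)$ holds for all large $n$. This is
so for almost every sparse table with classical resources, and for almost
every fair table with arbitrary resources.

For Theorem~\ref{th:cl}, take a sparse table and let the free letters be
fair bits. By (\ref{ent}), $h=1-2^{-j_0}$, which exceeds $1-\epsilon$ for
large $j_0$. It remains to show that $h^-=h$ almost surely. Fix $J>j_0$,
the phase, a node $V$ of level $J-1$, and the free letters outside $V$.
The node has $2^Jh$ free letters. The only outside letters that depend on
them are the centres of its ancestors, one for each level $j\ge J$. Let
$\zeta$ be the fraction of the fillings of $V$ for which all these centres
are $0$. The entry of an ancestor depends only on lower levels of the
table, so on averaging over the table,
$\E\zeta\ge1-\sum_{j\ge J}j^{-2}$. These fillings are equally likely and
give the same letters outside $V$. Hence the conditional entropy of $X_V$,
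given the phase and all other letters, is at least the mean of
$$
\zeta(2^Jh+\log\zeta)\ge\zeta\,2^Jh-1 .
$$
The interval $[1,m]$ contains at least $m2^{-J}-2$ such nodes. Conditioning
on the phase and using the chain rule, we conclude that
$$
\E\,h^-(\mu^\phi)\ge h\Bigl(1-\sum_{j\ge J}j^{-2}\Bigr)-2^{-J}.
$$
Let $J\to\infty$. Since $h^-\le h$ always, equality holds almost surely.

For Theorem~\ref{th:q}, take a fair table and choose $P_0$ and $j_0$ so
that (\ref{ent}) equals $a'-a$. If $a'-a<1$, this is possible with a
binary alphabet. Almost surely $h^-(\mu^\phi)=0$: otherwise one of the
countably many stegosystems of Theorem~\ref{th:main}, to which the first
paragraph also applies, would have positive speed with $q=O(n)$. This
settles the case $a=0$.

If $a>0$, pair each letter with a letter of an independent i.i.d.\ source
of entropy $a$. The paired source is ergodic, with $h^-=a$ and $h=a'$. By
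Chebyshev's inequality, its second component lies, with probability
$1-o(1)$, in a fixed set of at most $\Lambda=2^{an+n^{2/3}}$ words. Define
$E_{x,y}$ by summing the operators of the stegosystem over the second
components in this set. Then (\ref{sub}) holds with this $\Lambda$, and a
resource as in the theorem makes the left side of (\ref{succ}) at least
$1/2-o(1)$. Lemma~\ref{lem} and the Borel--Cantelli lemma give the stated
bound.
\end{proof}

\section{Possible extensions}

Theorem~\ref{th:main} fixes the speed in advance and promises nothing when
$h^-\le v$. If the length of the secret text may vary, as in \cite{rr09},
one can have security for all stationary ergodic sources. Fix a finite
list of plans. Among those with $\hat\Delta^2<\gamma(\rho)/2$, use one of
the highest rate to send $C\kappa$ bits. If there is none, measure the
draw and send it unchanged. By Steps 3--6 the leak tends to zero for every
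stationary ergodic source. By Step~2, for each source the limiting speed
can be made at least $h^--\epsilon$, for any $\epsilon>0$, by taking a
long enough initial segment of the list of all plans.

Several questions are not answered here. The colouring argument seems
suited to stationary random fields, which are the natural model for
images, but we have proved it only in one dimension. It would be useful to
have explicit bounds on the leak under quantitative mixing assumptions.
The source of Theorem~\ref{th:cl} is not mixing, and we have not
determined how large the gap between classical resources and coherent
draws can be for absolutely regular sources. Finally, the example in the
Introduction is perfectly secure, while the general construction is only
asymptotically so. It remains to describe the classes of sources for which
one coherent draw gives perfect security at positive speed.

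\end{document}
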